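# An Exactly Terminating Decomposition Method for Support Vector Machines With Working Sets Proportional to the Number of Margin Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decomposition methods train a support vector machine by changing $q$ of its $n$ dual variables at a time. When $q$ is smaller than the number of support vectors, known guarantees give only approximate solutions. We present a randomized decomposition method, with modified subproblems, that stops at an exact solution. The kernel may be any positive semidefinite kernel with diagonal at most one. Suppose that, for every $t\ge0$, at most $F+Ant$ examples lie within $t$ of the optimal margin, and that $q\ge36(F+1)$. Then with high probability the method stops after $\tilde O((n/q)(1+\sqrt{AC}))$ iterations, where $C$ is the penalty parameter. No condition number appears. The count is optimal up to logarithms when $AC=O(1)$ and a constant fraction of the examples are support vectors. With unmodified subproblems, every working set selection can need $\Omega(nC/q)$ iterations even when $F=0$ and $A=1$. If the linear term has independent entries of bounded density, as in noisy quantile regression, no margin assumption is needed, and working sets proportional to the effective dimension suffice.

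**Index Terms**—Decomposition methods, finite termination, margin distribution, support vector machines, working set selection.

## I. INTRODUCTION

Training a support vector machine (SVM) on $n$ examples with labels $a_i\in\{1,-1\}$ leads to the problem

$$\min\ f(x)=\tfrac12x^TQx-c^Tx,\qquad a^Tx=r,\quad 0\le x_i\le C. \tag{1}$$

For classification, $c$ is the all-ones vector $e$, $r=0$, and $Q_{ij}$ is $a_ia_j$ times a kernel value. Throughout, $Q$ is positive semidefinite, $Q_{ii}\le1$, and some feasible point lies strictly inside the box. A larger diagonal can be absorbed into $C$.

Since $Q$ is usually too large to store, a decomposition method selects a working set $B$ of at most $q$ indexes, holds the remaining variables $x_N$ fixed, and solves

$$\min_{x_B}\ f(x_B,x_N),\qquad a_B^Tx_B=r-a_N^Tx_N,\quad 0\le x_B\le C. \tag{2}$$

Such an iteration needs only $q$ columns of $Q$.

Chang, Hsu, and Lin [1] describe two forms of this idea, both due to Osuna *et al.* [2]. The first keeps all support vectors in $B$. It terminates finitely, but on noisy data the number of support vectors can grow linearly with $n$ [3], so the memory problem returns. The second uses a small $q$, as Joachims [4] does. It was proved in [1] that, for a suitable selection of $B$, every limit point is then optimal. We ask whether one method can have both small working sets and exact termination, and how many iterations it needs.

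Later work attached rates to the second form. The bounds of Hush and Scovel [5] and of List and Simon [6] are polynomial in $n$ and the inverse error. Without the equality constraint, accelerated dual coordinate ascent [7] reaches error $\epsilon nC$ in $\tilde O(n+n\sqrt{C/\epsilon})$ single-variable steps. Linear rates are also known [8]–[10]; see [11] for recent work on cyclic orders. The constants in [8]–[10] measure the conditioning of the instance, and they can be arbitrarily poor when the examples on the margin are nearly dependent. Interior-point methods avoid this dependence, but their fast versions store $Q$ or rely on special structure in it [12].

Our bound depends on the margins instead. A feasible $x^*$ is optimal if and only if, for some $b$, the vector $z=Qx^*-c+ba$ satisfies

$$z_i\ge0\ \text{ if } x_i^*<C,\qquad z_i\le0\ \text{ if } x_i^*>0. \tag{3}$$

Both $Qx^*$ and the interval of valid multipliers $b$ are the same for all solutions. Let $b^*$ be the midpoint of this interval, and put $z^*=Qx^*-c+b^*a$ and $\gamma_i=|z_i^*|$. In classification, $\gamma_i$ is the distance from $1$ of the label times the decision value of example $i$. The *margin vectors* are the examples with $\gamma_i=0$. Define

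$$H(t)=1+\sum_{i=1}^n\frac{t}{t+\gamma_i}, \tag{4}$$

a soft count of the examples within $t$ of the margin. A support vector far from the margin contributes little to it.

We prove that, for any instance and any $t>0$ with $18H(t)\le q\le n$, our method finds an exact solution with high probability in

$$\tilde O\!\left(\frac nq+\sqrt{\frac{nC}{qt}}\right)$$

iterations. The method is given neither $t$ nor $H$. The notation $\tilde O$ hides logarithmic factors, specified in Theorem III.4. If

$$|\{i:\gamma_i\le t\}|\le F+Ant\qquad\text{for all }t\ge0 \tag{5}$$

and $q\ge36(F+1)$, the bound becomes $\tilde O((n/q)(1+\sqrt{AC}))$. For $AC=O(1)$ this is a polylogarithmic number of passes over $Q$. In terms of iterations, an exact solution then costs about what [7] pays for constant accuracy.

The method differs from the classical one. Its subproblems contain extra separable terms, and the equality constraint is enforced only in the last iteration, which solves (2) itself. Section V shows that some departure from (2) is necessary for the $\sqrt C$ dependence.

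Several ingredients are borrowed.

- The margin distribution enters the analysis of dual coordinate ascent in [13], where the bound is polynomial in $1/\epsilon$ once a margin vector exists. More frequent sampling of examples near the margin is studied in [14]. These are the closest earlier works that we know.
- Exact minimization over random blocks is analyzed in [15], and proximal terms in (2) appear in [16].
- The momentum step is the accelerated proximal point method [17], [18], and the last step is a form of safe screening [19].

The main obstacle is that the $\gamma_i$ are unknown. The margins of the current iterate are an unsafe substitute, because a nearly optimal point can have far more examples near its margin than the solution has. We add a square-root barrier, similar to the regularizer of Zimmert and Seldin [20] for bandit problems. We show that it keeps the estimated soft count below $2H$ at every stage.

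Section II describes the algorithm, and Section III proves the main theorem. Section IV treats condition (5) and random data. Section V gives lower bounds, and Section VI concludes.

## II. GENERAL ALGORITHM

In this section and the next we take $C=1$. This is achieved by dividing $x,c,r,\gamma_i,t$ by $C$. We fix a solution $x^*$ and write $f^*=f(x^*)$, $\|d\|_Q^2=d^TQd$, and $z_-=\max\{-z,0\}$.

Let $n_+$ be the number of positive labels and $k=n_+-r$, so that $0<k<n$. For any $x$, sort the numbers $\beta_i=a_i(c_i-(Qx)_i)$ increasingly and define

$$b(x)=\tfrac12\big(\beta_{(\lceil k\rceil)}+\beta_{(\lfloor k\rfloor+1)}\big).$$

**Lemma II.1:** $|b(x)-b^*|\le\|Q(x-x^*)\|_\infty\le\|x-x^*\|_Q$.

*Proof:* The point $x^*$ minimizes $\nabla f(x^*)^Tx$ over the feasible set. By linear programming duality, the multipliers in (3) are the minimizers of $br+\sum_i(a_i(b-\beta_i))_-$, with $\beta_i$ evaluated at $x^*$. Between breakpoints this function has slope $|\{i:\beta_i<b\}|-k$. Its minimizers therefore form the interval $[\beta_{(\lceil k\rceil)},\beta_{(\lfloor k\rfloor+1)}]$, and $b(x^*)=b^*$. Order statistics are 1-Lipschitz in the maximum norm, which gives the first inequality. The second follows from $Q_{ii}\le1$. ∎

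Next we define the barrier. For $\tau,\mu>0$, put

$$\sigma=\max\{\tau,\sqrt{2\mu\tau}\},\qquad \omega(\zeta)=\frac{\mu\tau}{\sigma+\zeta},$$

$$\psi(y)=\inf_{\zeta\ge0}\{\omega(\zeta)+\zeta\min(y,1-y)\},\qquad 0\le y\le1. \tag{6}$$

The function $\psi$ is concave, with values in $[0,\mu]$. With $d=\min(y,1-y)$, it equals $2\sqrt{\mu\tau d}-\sigma d$ for $d\le\mu\tau/\sigma^2$ and is constant beyond. Note that $\mu\tau/\sigma^2\le1/2$.

**Lemma II.2:** For every real $z$,

$$\min_{0\le y\le1}\{zy-\psi(y)\}=-z_--\omega(|z|).$$

*Proof:* For $z\ge0$, (6) gives $zy-\psi(y)\ge-\omega(z)$, with equality at $y=\mu\tau/(\sigma+z)^2\le1/2$. For $z<0$, replace $y$ by $1-y$. ∎

Assume $18\le q\le n$ and put $p=q/(4n)$. A *run* has a threshold $\tau\in(0,p]$ and a failure probability $\delta$. Let

$$K=72p/\tau,\qquad\theta=K^{-1/2},\qquad\nu=\tau^2/(64n).$$

Besides the iterate $x\in[0,1]^n$, a run maintains a center $\bar x\in\{0,1\}^n$, weights $s_i\in(0,n]$, a multiplier $b$, and the parameter $\mu$. The weight $s_i$ plays the role of $\gamma_i$. With $\|d\|_s^2=\frac18\sum_is_id_i^2$, define on the box $[0,1]^n$

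$$m(x)=f(x)+b(a^Tx-r)+4(a^Tx-r)^2+\tfrac12\|x-\bar x\|_s^2,$$

$$G(x)=m(x)-\sum_i\psi(x_i),\qquad \Phi_u(x)=G(x)+\tfrac{K-1}{2}\|x-u\|_s^2.$$

The matrix $Q+8aa^T$ that appears here is of the type used in bound-constrained SVM formulations [1], [21]. A run proceeds as follows.

**Step 1)** Set $\bar x=0$, $s_i=n$ for all $i$, $b=b(x)$, and $\mu=n^2$.

**Step 2)** Let $\pi_i=\min\{1,\max\{p,\tau/s_i\}\}$. Scan the indexes and pack them into groups, opening a new group whenever the sum of the $\pi_i$ in the current one would exceed $1$. Abort if there are more than $q$ groups.

**Step 3)** Set $x^{-1}=x^0=x$. For $j=0,\dots,J-1$, put

$$u=x^j+\frac{1-\theta}{1+\theta}(x^j-x^{j-1})$$

and obtain $x^{j+1}$ from $x^j$ by $T$ repetitions of the following *iteration*.

- From each group, independently, draw at most one index, taking $i$ with probability $\pi_i$. The drawn indexes form $B$.
- Minimize $\Phi_u$ over $x_B\in[0,1]^B$, to within $\epsilon_2$, with the other variables fixed.

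At the end set $x=x^J$.

**Step 4)** Compute $z=\nabla m(x)$. Set $\bar x_i=1$ if $z_i<0$ and $\bar x_i=0$ otherwise. Set

$$s_i=\operatorname{median}\{\nu/n,\ |z_i|+\sigma-\tau,\ n\},\qquad b=b(x).$$

If $\mu>2\nu$, halve $\mu$ and return to Step 2).

**Step 5)** Let $\hat z=Qx-c+ba$ and $B=\{i:|\hat z_i|\le\tau\}$. Abort if $|B|>q$. Otherwise fix $x_i=0$ where $\hat z_i>\tau$ and $x_i=1$ where $\hat z_i<-\tau$. Solve (2) and return the result, aborting if (2) is infeasible.

We call one execution of Steps 2)–4) an *epoch*. Since $\mu>\nu$ throughout, there are at most $L=\lceil\log_2(n^2/\nu)\rceil$ epochs. The remaining parameters are

$$U=Kn^3+2n\|c\|_\infty,\qquad \epsilon=\frac{\nu^2}{32n^3},\qquad \epsilon_1=\frac{\epsilon^2}{32n^2K^2},\qquad J=\Big\lceil\sqrt K\ln\frac{4U}{\epsilon}\Big\rceil,$$

$$\delta_1=\frac{\delta}{LJ},\qquad T=\Big\lceil\frac2p\ln\frac{2U}{\delta_1\epsilon_1}\Big\rceil,\qquad \epsilon_2=\frac{p\delta_1\epsilon_1}{4}.$$

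We always have $|b|\le n+\|c\|_\infty$, $u\in[-1,2]^n$, $s_i\le n$, and $\mu\le n^2$. Bounding each term shows that $G$ and $\Phi_u$ vary by at most $U$ on the box.

The complete method starts at $x=0$. For $l=0,1,\dots$ it performs a run with threshold $p4^{-l}$ and failure probability $\delta2^{-l-1}$, until some run returns. It maintains $Qx$ by reading the columns in $B$ one at a time. Apart from its subproblem, an iteration thus takes $O(nq)$ operations and kernel evaluations, and the storage is $O(n+q^2)$.

## III. CONVERGENCE PROOF

We first show that one iteration removes a fraction of order $q/n$ of the error in $\Phi_u$, regardless of the spectrum of $Q$.

**Lemma III.1:** Let $x^\circ$ minimize $\Phi_u$ on the box, and let an iteration take $x$ to $x^+$. Then

$$\mathbb E\,\Phi_u(x^+)-\Phi_u(x^\circ)\le(1-p/2)\big(\Phi_u(x)-\Phi_u(x^\circ)\big)+\epsilon_2.$$

*Proof:* Write $\Phi_u(x)=\frac12\|Vx\|^2+\sum_i\phi_i(x_i)$, where $V^TV=Q+8aa^T$. Each column of $V$ has squared norm at most $9$, and $\phi_i$ is strongly convex with modulus $Ks_i/8$.

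Let $d=x^\circ-x$ and $\alpha=p/2$. Define a trial step by $\tilde d_i=(\alpha/\pi_i)d_i$ for $i\in B$ and $\tilde d_i=0$ otherwise. Since $\alpha/\pi_i\le1/2$, the point $x+\tilde d$ is feasible for the subproblem. Hence $\Phi_u(x^+)\le\Phi_u(x+\tilde d)+\epsilon_2$. Strong convexity gives

$$\mathbb E\,\phi_i(x_i+\tilde d_i)\le(1-\alpha)\phi_i(x_i)+\alpha\phi_i(x_i^\circ)-\frac{\alpha K}{32}s_id_i^2. \tag{7}$$

The vector $V\tilde d$ has mean $\alpha Vd$ and is a sum of independent contributions from the groups. An index with $\pi_i=1$ is alone in its group and contributes no variance. For any other group, the variance is at most the second moment, which is at most $9\alpha^2\sum d_i^2/\pi_i$, summed over the group. For these indexes $1/\pi_i\le s_i/\tau$. Therefore

$$\mathbb E\,\tfrac12\|V(x+\tilde d)\|^2\le\tfrac{1-\alpha}2\|Vx\|^2+\tfrac\alpha2\|Vx^\circ\|^2+\frac{9\alpha^2}{2\tau}\sum_is_id_i^2. \tag{8}$$

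Add (7), for all $i$, to (8). The last terms cancel because $K=144\alpha/\tau$. ∎

After $T$ iterations the expected error is at most $(1-p/2)^TU+2\epsilon_2/p\le\delta_1\epsilon_1$. Call a run *accurate* if every $x^{j+1}$ it computes minimizes its $\Phi_u$ to within $\epsilon_1$. By Markov's inequality and a union bound, a run is accurate with probability at least $1-\delta$.

The next lemma is the standard estimate for accelerated proximal steps [17], [18]. We include a proof.

**Lemma III.2:** In an accurate run, Step 3) ends with $G(x)\le\min G+\epsilon$.

*Proof:* All norms here are $\|\cdot\|_s$. In this norm $G$ is 1-strongly convex, $\Phi_u$ is $K$-strongly convex, and the box has diameter at most $n$. The point $x^{j+1}$ is within $\sqrt{2\epsilon_1/K}$ of the minimizer of $\Phi_u$. So for every $w$ in the box,

$$G(x^{j+1})+\tfrac K2\|w-x^{j+1}\|^2\le G(w)+\tfrac{K-1}2\|w-u\|^2+\epsilon_3, \tag{9}$$

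where $\epsilon_3=\epsilon_1+n\sqrt{2K\epsilon_1}$.

Let $x^\circ$ minimize $G$. Put $v^j=x^{j-1}+(x^j-x^{j-1})/\theta$ and take $w=(1-\theta)x^j+\theta x^\circ$. Then

$$w-x^{j+1}=\theta(x^\circ-v^{j+1}),\qquad w-u=\frac{\theta}{1+\theta}\big[(x^\circ-v^j)+\theta(x^\circ-x^j)\big].$$

Since $K=\theta^{-2}$, convexity of the squared norm gives

$$\tfrac{K-1}{2}\|w-u\|^2\le\tfrac{1-\theta}{2}\big(\|x^\circ-v^j\|^2+\theta\|x^\circ-x^j\|^2\big).$$

Strong convexity gives

$$G(w)\le(1-\theta)G(x^j)+\theta G(x^\circ)-\tfrac{\theta(1-\theta)}2\|x^\circ-x^j\|^2.$$

Let $P_j=G(x^j)-G(x^\circ)+\frac12\|x^\circ-v^j\|^2$. Then (9) yields $P_{j+1}\le(1-\theta)P_j+\epsilon_3$. As $P_0\le2U$, we obtain $P_J\le2Ue^{-\theta J}+\epsilon_3/\theta\le\epsilon$. ∎

We now come to the central step. Write $H=H(\tau)$ and define

$$R=(b-b^*)^2+\sum_is_i|\bar x_i-x_i^*|,\qquad h=\sum_i\frac{\tau}{\tau+s_i}.$$

Small weights make $R$ small, while large weights make $h$, and hence the working sets, small. The barrier controls both at once.

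**Lemma III.3:** Suppose an epoch of an accurate run begins with $R\le16\mu H$. Then after the updates of Step 4), with $\mu$ not yet halved,

$$R\le8\mu H,\qquad h\le2H,\qquad\|x-x^*\|_Q^2\le4\mu H.$$

*Proof:* Let $b,s,\bar x,R$ denote the values at the beginning of the epoch, and mark the new values by $+$. Let $x$ be the point produced by Step 3).

First we bound $G(x)$ from below. By (3),

$$f(x)+b^*(a^Tx-r)=f^*+\sum_i\gamma_i|x_i-x_i^*|+\tfrac12\|x-x^*\|_Q^2.$$

If $\gamma_i>0$, then $x_i^*\in\{0,1\}$. So (6) with $\zeta=\gamma_i$ gives, for every $i$,

$$\psi(x_i)\le\frac{\mu\tau}{\tau+\gamma_i}+\gamma_i|x_i-x_i^*|.$$

Also $(b-b^*)\xi+4\xi^2\ge-(b-b^*)^2/16$ for all real $\xi$. Dropping the nonnegative proximal term, we get

$$G(x)\ge f^*+\tfrac12\|x-x^*\|_Q^2-\mu(H-1)-\tfrac1{16}(b-b^*)^2. \tag{10}$$

Next define

$$D(z)=\sum_i\big[z_ix_i^*+(z_i)_-+\omega(|z_i|)\big].$$

Each summand is 1-Lipschitz in $z_i$, since $-1/2\le\omega'\le0$. Let $x^\circ$ minimize $G$ and put $z^\circ=\nabla m(x^\circ)$. By optimality, $x_i^\circ$ minimizes $z_i^\circ y-\psi(y)$ on $[0,1]$. Convexity of $m$ and Lemma II.2 give

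$$m(x^*)\ge m(x^\circ)+(z^\circ)^T(x^*-x^\circ)=G(x^\circ)+D(z^\circ).$$

The Hessian $M$ of $m$ has diagonal at most $9+n/8\le n$. By Lemma III.2,

$$\tfrac12(x-x^\circ)^TM(x-x^\circ)\le G(x)-G(x^\circ)\le\epsilon.$$

Hence $z=\nabla m(x)$ satisfies $\|z-z^\circ\|_\infty\le\sqrt{2n\epsilon}=\nu/(4n)$. As $\epsilon\le\nu/4$ and $\nu<\mu$,

$$m(x^*)\ge G(x)+D(z)-\mu/2. \tag{11}$$

On the other hand, $m(x^*)\le f^*+\frac1{16}\sum_is_i|\bar x_i-x_i^*|$. Combining this with (10) and (11),

$$D(z)+\tfrac12\|x-x^*\|_Q^2\le\mu H-\frac\mu2+\frac R{16}\le2\mu H-\frac\mu2. \tag{12}$$

By the definition of $\bar x^+$,

$$D(z)=\sum_i|z_i|\,|\bar x_i^+-x_i^*|+\mu\sum_i\frac{\tau}{\sigma+|z_i|}. \tag{13}$$

Thus $D(z)\ge0$, and the third claim follows from (12).

For the second claim, note that $\tau+s_i^+\ge\min\{\sigma+|z_i|,\tau+n\}$ and $\tau\le1/4$. So $h^+\le D(z)/\mu+\tau\le2H$.

For the first claim we use, for $0\le d\le1$,

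$$(\sigma-\tau)d\le|z_i|d+4\omega(|z_i|).$$

This is clear if $|z_i|\ge\sigma$. Otherwise $4\omega(|z_i|)\ge2\mu\tau/\sigma\ge\sigma-\tau$. Since $s_i^+\le\nu/n+|z_i|+\sigma-\tau$, (13) gives

$$\sum_is_i^+|\bar x_i^+-x_i^*|\le\mu+4D(z).$$

Lemma II.1 gives $(b^+-b^*)^2\le\|x-x^*\|_Q^2$. By (12), $R^+\le\mu+4(2\mu H-\mu/2)\le8\mu H$. ∎

The main theorem follows. We state it in the original scaling.

**Theorem III.4:** Let $0<\delta<1$ and $q\le n$, and suppose $t>0$ satisfies $18H(t)\le q$. With probability at least $1-\delta$, the method of Section II returns an optimal solution of (1) after

$$O\!\left(\Big(\frac nq+\sqrt{\frac{nC}{qt}}\Big)\Lambda^3\right)\ \text{iterations},\qquad \Lambda=\ln\!\Big[\frac n\delta\Big(1+\frac{\|c\|_\infty}C\Big)\Big(1+\frac Ct\Big)\Big].$$

Every working set has at most $q$ elements.

*Proof:* Scale to $C=1$. With probability at least $1-\delta$ all runs are accurate, and we assume this.

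Consider any run. Initially $R\le2n^2\le16\mu H$ and $h\le\tau\le2H$. By Lemma III.3 and induction, every epoch begins with $R\le16\mu H$ and $h\le2H$.

In the last epoch $\mu\le\tau^2/(32n)$. Since $H\le2n$, Lemmas II.1 and III.3 give

$$\|\hat z-z^*\|_\infty\le2\|x-x^*\|_Q\le2\sqrt{8\mu n}\le\tau.$$

By (3), every variable fixed in Step 5) takes its value in $x^*$. Thus (2) is feasible and any of its solutions solves (1). So every run that returns gives an optimal solution.

Now let $\tau\le t$, so that $H=H(\tau)\le q/18$. We show that the run does not abort. Since $\pi_i\le p+2\tau/(\tau+s_i)$, we have $\sum_i\pi_i\le q/4+4H$. Two consecutive groups have total probability above $1$. The number of groups is therefore at most

$$2\sum_i\pi_i+1\le q/2+9H\le q.$$

In Step 5), each $i\in B$ has $\gamma_i\le2\tau$ and contributes at least $1/3$ to $H$. Hence $|B|\le3H\le q$.

The method therefore stops no later than the first run with $\tau\le t$. This run has $\tau\ge\min\{p,t/4\}$. Up to that point, a run with threshold $\tau$ performs at most $LJT+1=O(\Lambda^3/\sqrt{p\tau})$ iterations. These bounds form a geometric series with sum $O(\Lambda^3(1/p+1/\sqrt{pt}))$. ∎

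As $t\to0$, $H(t)$ tends to one plus the number of margin vectors. So the theorem applies to every instance once $q$ exceeds $18$ times this limit. It requires neither uniqueness of the solution nor strict complementarity.

## IV. MARGIN CONDITIONS AND RANDOM DATA

We return to general $C$ and use the identities

$$\frac t{t+\gamma}=\int_\gamma^\infty\frac{t\,dy}{(t+y)^2},\qquad\int_0^\infty\min\{1,Ay\}\frac{t\,dy}{(t+y)^2}=At\ln\Big(1+\frac1{At}\Big). \tag{14}$$

**Corollary IV.1:** If (5) holds with $A>0$ and $36(F+1)\le q\le n$, then with probability at least $1-\delta$ the method returns an optimal solution after $\tilde O((n/q)(1+\sqrt{AC}))$ iterations.

*Proof:* By (5) and (14), $H(t)\le1+F+Ant\ln(1+1/(At))$. Take $t=q/(72An\ln n)$. The logarithm is at most $\ln(1+2n\ln n)\le2\ln n$, so $H(t)\le q/18$. Apply Theorem III.4. ∎

The subproblems are inexpensive. A cutting plane method [22] minimizes a convex function on a cube in $\mathbb R^q$, to within $\alpha$ times its range, using $O(q\log(q/\alpha))$ subgradients and $O(q^3\log^{O(1)}(q/\alpha))$ further operations in expectation. Repetition makes its failure probability negligible. In Step 3), a subgradient costs $O(q^2)$ and $\ln(U/\epsilon_2)=O(\Lambda)$.

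Under Corollary IV.1 the total work is therefore

$$\tilde O\big((n^2+nq^2)(1+\sqrt{AC})\big)$$

arithmetic operations and kernel evaluations, plus one exact solution of (2) in at most $q$ variables. If $AC=O(1)$ and $F=O(\sqrt n)$, we may take $q=O(\sqrt n)$. The work is then $\tilde O(n^2)$, and the storage outside the subproblem solver is $O(n)$.

For a random linear term, the hypothesis of Theorem III.4 can be verified in advance. Fix $Q,a,r,C$, and let $c_1,\dots,c_n$ be independent with densities at most $A$. With $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $Q$, define the effective dimension

$$d_{\rm eff}=1+\sum_j\min\{1,AC\lambda_j\}.$$

The function $\Psi(c)=-f^*$ is convex, hence differentiable almost everywhere. So the solution is almost surely unique. Let $\mathcal F=\{i:0<x_i^*<C\}$. The first part of the next lemma adapts a standard argument from smoothed analysis [23].

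**Lemma IV.2:**

1) $\Pr(i\notin\mathcal F,\ \gamma_i\le t)\le4At$ for all $i$ and $t$.

2) $\mathbb E|\mathcal F|\le2d_{\rm eff}$.

*Proof:* For 1), condition on all $c_j$ with $j\ne i$. Let $x^0$ solve (1) with the added constraint $x_i=0$, if that problem is feasible. Let $I$ be the interval of those $b$ for which (3) holds at $x^0$ for every $j\ne i$. Neither $x^0$ nor $I$ depends on $c_i$.

If $x_i^*=0$, then $x^*=x^0$. The multipliers are then the $b\in I$ with $z_i(b)=(Qx^0)_i-c_i+a_ib\ge0$. They form a bounded interval, one endpoint of which is the point $\bar b$ maximizing $a_ib$ on $I$. Since $z_i\ge0$ at the other endpoint, $\gamma_i\ge z_i(\bar b)/2\ge0$. Thus $\gamma_i\le t$ confines $c_i$ to a fixed interval of length $2t$. The case $x_i^*=C$ is symmetric, and 1) follows.

For 2), let $\mathcal D$ be the space of vectors $d$ supported on $\mathcal F$ with $a^Td=0$. Then $\nabla f(x^*)^Td=0$ on $\mathcal D$, and uniqueness makes $Q$ positive definite on $\mathcal D$. Put

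$$\kappa_i=\max\{d_i^2:d\in\mathcal D,\ \|d\|_Q\le1\}.$$

Let $e_i$ be the $i$th unit vector. Moving $x^*$ along a maximizing $d$ shows that, for small $|y|$,

$$\Psi(c+ye_i)\ge\Psi(c)+yx_i^*+\tfrac12\kappa_iy^2.$$

So $\partial^2\Psi/\partial c_i^2\ge\kappa_i$ almost everywhere. The derivative $\partial\Psi/\partial c_i=x_i^*$ is nondecreasing in $c_i$ and lies in $[0,C]$. Integrating over $c_i$ gives $\mathbb E\kappa_i\le AC$.

Let $k$ be the number of eigenvalues above $1/(AC)$, and let $Q'$ be $Q$ with these eigenvalues set to zero. Let $W\subseteq\mathcal D$ consist of the vectors orthogonal to the corresponding $k$ eigenvectors. Then $\dim W\ge|\mathcal F|-k-1$, and $Q$ and $Q'$ define the same inner product on $W$.

Take a basis $\{d^l\}$ of $W$ that is orthonormal for this inner product. Then $\sum_l(d_i^l)^2\le\kappa_i$, and Bessel's inequality gives $\sum_l(Q'd^l)_i^2\le Q'_{ii}$. Hence

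$$\dim W=\sum_{i\in\mathcal F}\sum_ld_i^l(Q'd^l)_i\le\sum_{i\in\mathcal F}\sqrt{\kappa_iQ'_{ii}}\le\frac{|\mathcal F|}2+\frac12\sum_i\kappa_iQ'_{ii}.$$

It follows that $\mathbb E|\mathcal F|\le2(k+1)+AC\operatorname{tr}Q'\le2d_{\rm eff}$. ∎

**Corollary IV.3:** In this model, let $0<\eta<1$ and $108d_{\rm eff}/\eta\le q\le n$. With probability at least $1-\eta-\delta$, the method returns the optimal solution after $\tilde O((n/q)(1+\sqrt{AC/\eta}))$ iterations.

*Proof:* Lemma IV.2 and (14) give

$$\mathbb EH(t)\le3d_{\rm eff}+4Ant\ln\big(1+1/(4At)\big).$$

For $t=\eta q/(288An\ln n)$, each of the two terms is at most $\eta q/36$. By Markov's inequality, $H(t)\le q/18$ with probability at least $1-\eta$. Apply Theorem III.4. ∎

Kernel quantile regression [24] is an instance of this model. At quantile level $\rho\in(0,1)$, with kernel matrix $Q$ and responses $Y$, a shift of its dual variables gives (1) with

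$$a=e,\qquad r=(1-\rho)nC,\qquad c=Y+(1-\rho)CQe.$$

So the corollary holds for arbitrary inputs whenever the responses are conditionally independent with densities at most $A$. It also covers classification on arbitrary data if the targets $c_i=1$ are replaced by independent uniform numbers in $[1-\xi,1+\xi]$, with $A=1/(2\xi)$. In that case it is the perturbed problem that is solved exactly.

## V. LOWER BOUNDS

If every solution has at least $S$ nonzero variables, a method that starts at zero and changes at most $q$ variables per iteration needs $S/q$ iterations. Our method belongs to this class if the assignments in Step 5) are counted as $\lceil n/q\rceil$ further iterations. So Corollary IV.1 is optimal up to logarithms when $S=\Omega(n)$ and $AC=O(1)$.

For large $C$, no selection of working sets allows the classical method to match our bound. Linear growth in $C$ was already exhibited by Kao *et al.* [25]. The following example applies to all selections and satisfies (5).

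**Theorem V.1:** For even $n$, $q\le n/2$, and any $C>0$, there is a classification instance satisfying (5) with $F=0$ and $A=1$ on which the following holds. Starting at zero, any sequence of exact solutions of (2) with $|B|\le q$ needs at least $nC/(4q)$ iterations to reach the optimum.

*Proof:* Take half of the labels positive and $Q=I-ee^T/n$. Since $f(x)\ge-e^Tx$, the unique solution is $x^*=Ce$, with $f^*=-nC$. The multipliers form $[-1,1]$, so all $\gamma_i=1$ and (5) holds.

Let $d^j$ be the $j$th step. Exact minimization decreases $f$ by at least $\frac12\|d^j\|_Q^2$. As $d^j$ has at most $q$ nonzero entries,

$$\|d^j\|_Q^2\ge\Big(\frac1q-\frac1n\Big)(e^Td^j)^2\ge\frac{(e^Td^j)^2}{2q}.$$

If the optimum is reached in $k$ steps, then $\sum_je^Td^j=nC$. The Cauchy–Schwarz inequality gives $nC=f(0)-f^*\ge(nC)^2/(4qk)$, which is the claim. ∎

On the same instance, for $q\ge36$, our method needs only $\tilde O((n/q)(1+\sqrt C))$ iterations.

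## VI. CONCLUSIONS

We have shown that a decomposition method can terminate exactly with working sets proportional to the number of margin vectors, however many support vectors there are. Its iteration count is governed by the distribution of the optimal margins and not by the conditioning of the kernel matrix.

Three limitations remain. For unperturbed classification, (5) is an assumption on the solution, and $A$ may grow with $n$. We have no lower bound showing that the factor $\sqrt{AC}$ is necessary for methods with modified subproblems. Finally, the analysis uses real arithmetic with unoptimized constants, and we have not tested the method numerically.
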